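\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ep}{\epsilon}
\newcommand{\contig}{\mathrel{\vartriangleleft}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Remote contiguity of\\ preferential attachment graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Kleijn and Rizzelli asked how far the preferential attachment graph can be perturbed before the tail of its degree distribution changes. We answer this for the affine model without self-loops, with any exponent $\tau>2$ and arbitrary history-dependent perturbations of the attachment probabilities. Put $\beta=1/(\tau-1)$, and let $k_n=o(n^\beta)$ exceed the minimal degree. Remote contiguity at rate $e^{-L_n}$ guarantees the power law up to degree $k_n$ if and only if $L_n=o(nk_n^{1-\tau})$. Much more is tolerated if the log-likelihood ratio is at most $L(t)+O(1)$ at every size $t$ of a growing graph. All such perturbations preserve the whole tail, including the order of the maximal degree, if and only if $\int_1^\infty L(t)^{1/2}t^{-1-\beta/2}dt<\infty$. We also compare preferential attachment with attachment by independent vertex fitnesses. The former is remotely contiguous with respect to an explicit fitness model at every rate $n^{-\kappa}$ with $\kappa>\beta^2/2$. For labelled graphs, no independent fitnesses achieve any $\kappa<\beta^2/2$. For the Barab\'asi-Albert graph the critical exponent is $1/8$.\\[.3em]
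{\bf Keywords} random graphs, remote contiguity, preferential attachment, power law, vertex fitness\\
{\bf MSC} 05C80, 60B10, 60F10, 60G30.
\end{abstract}

\section{Asymptotic properties of growing random graphs}
\label{sec:intro}

In a preferential attachment graph \citep{BA}, each new vertex sends $m$ edges to older vertices, chosen with probabilities proportional to their degree plus a constant $\delta$. The degrees follow a power law with exponent $\tau=3+\delta/m$ \citep{BRST,vdH1}. The largest degree is of order $n^\beta$, where $\beta=1/(\tau-1)$ \citep{Mori,vdH1}. No real network follows the rule exactly, so one would like to know which other growth mechanisms have the same asymptotic properties.

Contiguity is the classical tool for such questions; see \citet{Janson} for graphs with independent edges. \citet{Kleijn} introduced a weaker notion. A sequence of laws $(Q_n)$ is \emph{remotely contiguous} with respect to $(P_n)$ at rate $\rho_n$, written $Q_n\contig\rho_n^{-1}P_n$, if for all events $A_n$,
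\begin{equation}\label{eq:rc}
P_n(A_n)=o(\rho_n)\quad\Rightarrow\quad Q_n(A_n)=o(1).
\end{equation}
\citet{KR} apply it to connectivity properties of Erd\H os-R\'enyi graphs. In their final section they propose to use it to determine how much the preferential attachment graph can be perturbed without effect on its degree tail. This paper solves that problem for the model without self-loops. It also determines how close preferential attachment is to the models that have no reinforcement at all.

\subsection{Perturbations of preferential attachment}

The number of vertices of degree at least $k$ is of order $r=nk^{-1/\beta}$. The usual Azuma-Hoeffding argument bounds the probability of a fixed relative error by $2\exp(-cr^2/n)$, which says nothing once $r\le\sqrt n$. We show that remote contiguity at rate $e^{-L}$ guarantees the power law up to degree $k$ precisely when $L=o(r)$.

On this evidence the largest degrees seem to tolerate almost no perturbation. However, (\ref{eq:rc}) ignores \emph{when} a perturbation takes place. We therefore allow a bound $L(t)$ on the log-likelihood ratio at each intermediate size $t$. Theorem~\ref{thm:tail} shows that the power law up to degree $k$ is guaranteed if
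\[
\int_r^\infty \sqrt{L(t\wedge n)}\;t^{-1-\beta/2}\,dt=o\bigl(r^{(1-\beta)/2}\bigr).
\]
This condition is also necessary when $L(n)=O(L(n/2))$. For a single infinite growth process it becomes an integral test for the whole tail (theorem~\ref{thm:max}). The Barab\'asi-Albert graph, for instance, keeps its tail up to the maximal degree whenever the log-likelihood ratio is $O(t^\alpha)$ with $\alpha<1/2$, and can lose it when $\alpha=1/2$.

The main competing explanation of power laws is that vertices differ in an intrinsic fitness \citep{CCDM}. The difficulty of telling reinforcement from heterogeneity goes back to \citet{Feller}. In fact preferential attachment is exactly a fitness model with \emph{dependent} fitnesses \citep{BBCS,Sen}. Theorem~\ref{thm:fit} determines the price of removing the dependence. There is an explicit law $F_n$ with independent fitnesses such that the preferential attachment law $P_n$ satisfies
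\[
P_n\le Cn^{\beta/2}F_n,\qquad\text{and}\qquad P_n\contig n^\kappa F_n\ \text{ for all }\kappa>\beta^2/2 .
\]
The first bound is an analogue of Pittel's inequality between $G(n,M)$ and $G(n,p)$ \citep[section~1.4]{JLR}. For labelled graphs, the exponent $\beta^2/2$ cannot be lowered by any choice of independent fitnesses. So contiguity always fails between the two mechanisms, while remote contiguity holds at a polynomial rate.

The closest earlier results on the tail concern the unperturbed model or specific alterations of it. \citet{BL} prove concentration nearly up to the maximal degree for the tree with $\delta=0$, and \citet{WR} study the tail empirical measure. \citet{CS} obtain large deviations at speed $n$, the scale that corresponds to bounded $k$. \citet{BJN} treat a change point in $\delta$. \citet{GS26} treat deletion of edges, which is outside the class considered here. We know of no earlier sharp criterion for general perturbations, and of no earlier version of theorem~\ref{thm:fit}.

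Section~\ref{sec:models} fixes notation and recalls the P\'olya urn representation. Section~\ref{sec:fit} compares preferential attachment with independent fitnesses. Section~\ref{sec:tail} finds the remotely contiguous domain of attraction of the degree tail, and section~\ref{sec:disc} discusses what remains open. Two auxiliary lemmas are proved in the appendices.

\section{Preferential attachment graphs and fitness graphs}
\label{sec:models}

Fix an integer $m\ge1$ and a real $\delta>-m$, and put
\[
a=m+\delta,\qquad b=2m+\delta,\qquad \beta=m/b,\qquad \chi=a/b=1-\beta .
\]
Positive constants $c,C$ may depend on $m,\delta$ and may change from line to line. We write whp for ``with probability tending to one'', and $x^{(p)}=x(x+1)\cdots(x+p-1)$. The variables $\Gamma,\Gamma_1,\Gamma_2,\ldots$ are independent and Gamma distributed with shape $a$ and rate one.

The graph $G_2$ has two vertices joined by $m$ edges. Vertex $u\ge3$ sends $m$ edges to older vertices, one at a time, and we call each of these choices a \emph{step}. Let $D_v$ be the current degree of $v$ and $W_v=D_v+\delta$. If step $s$ places the $i$-th edge of $u$, it chooses $v<u$ with probability
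\[
\pi_s(v)=W_v/T_s,\qquad T_s=\sum_{v<u}W_v=b(u-1)-2m+i-1 .
\]
The normalizers are deterministic and $a(u-1)\le T_s\le bu$. Summing over the steps of the vertices in $(t,t']$ gives
\begin{equation}\label{eq:clock}
\sum_s 1/T_s=\beta\log(t'/t)+O(1/t).
\end{equation}
The graph $G_n$ is recorded with its vertex labels and the order of its edges. Its law $P_n$ gives positive mass to every point of the set $\mathscr X_n$ of possible outcomes. The Barab\'asi-Albert graph is the case $\delta=0$, $\beta=1/2$.

Let $D_v(t)$ be the degree of $v$ in $G_t$, with $D_v(t)=0$ for $v>t$. Let $N_k(t)$ be the number of vertices of degree \emph{at least} $k$ in $G_t$. For $k\ge m$ put
\begin{equation}\label{eq:pk}
p_k=\prod_{j=m}^{k-1}\frac{j+\delta}{j+\delta+1/\beta},\qquad\text{so that}\qquad
p_k\sim c_*k^{-1/\beta},\quad c_*=\EE\,\Gamma^{1/\beta}.
\end{equation}
The following estimate is standard \citep[cf.][]{BRST}. Appendix~\ref{app:bulk} has a short proof.

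\begin{lemma}\label{lem:bulk}
For each $k\ge m$ there is a $c_k>0$ such that, for all $t\ge2$ and $\ep>0$,
\[
P_t\bigl(|N_k(t)-tp_k|>\ep t\bigr)\le2\exp(-c_k\ep^2t).
\]
\end{lemma}

Given positive random variables $w=(w_1,\ldots,w_n)$, write $w(I)=\sum_{v\in I}w_v$ and $S_k=w_1+\cdots+w_k$. In the \emph{fitness graph} with fitnesses $w$, the edges are conditionally independent given $w$, and each of the $m$ edges of $u$ goes to $v<u$ with probability $w_v/S_{u-1}$. Multiplying all fitnesses by a common factor does not change this rule. If $w_1,\ldots,w_n$ are independent, we call the resulting law on $\mathscr X_n$ an \emph{independent-fitness law}. The distributions of the $w_v$ are arbitrary and may depend on both $v$ and $n$.

\begin{theorem}[\citealp{BBCS}; \citealp{vdH2}, theorem~5.10]\label{thm:polya}
Let $\psi_2,\ldots,\psi_n$ be independent, with $\psi_k\sim\mathrm{Beta}(a,b_k)$ and $b_k=b(k-1)-m$. The fitness graph with $S_{k-1}=(1-\psi_k)S_k$ for $2\le k\le n$ has law $P_n$.
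\end{theorem}

Both laws are invariant under reordering the $m$ edges sent by a vertex, so it makes no difference that we record this order.

\section{Remote contiguity with respect to fitness graphs}
\label{sec:fit}

Let $F_n$ be the independent-fitness law with $w_v=v^{-\beta}\Gamma_v$.

\begin{theorem}\label{thm:fit}
For all $m\ge1$ and $\delta>-m$ the following hold.
\begin{itemize}
\item[(i)] $P_n(A)\le Cn^{\beta/2}F_n(A)$ for all $n\ge2$ and all $A\subset\mathscr X_n$.
\item[(ii)] $P_n\contig n^\kappa F_n$ for every $\kappa>\beta^2/2$.
\item[(iii)] For every sequence $(F_n')$ of independent-fitness laws and every $\kappa<\beta^2/2$, there are events $A_n\subset\mathscr X_n$ with $P_n(A_n)\to1$ and $F'_n(A_n)=o(n^{-\kappa})$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:polya} leaves the scale of the fitnesses free. We take $S_n$ independent of the $\psi_k$ and Gamma distributed with shape $b_{n+1}$ and rate $(n+1)^\beta$. In this section $P_n$, $F_n$ and $F_n'$ also denote the joint laws of $(w,G_n)$.

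\subsection{Sufficient rates for remote contiguity}

Put $\varphi(y)=y-1-\log y\ge0$, $d_k=(k+1)^\beta-k^\beta$ and $Y_k=d_kS_k/m$.

\begin{lemma}\label{lem:dens}
The joint laws satisfy
\[
\frac{dP_n}{dF_n}(w,G_n)\le Cn^{\beta/2}\exp\Bigl(-m\sum_{k=2}^n\varphi(Y_k)\Bigr).
\]
\end{lemma}

\begin{proof}
The conditional law of $G_n$ given $w$ is the same in both models, so we compare the densities of $w$. Passing from $(\psi_2,\ldots,\psi_n,S_n)$ to $(S_1,\ldots,S_n)$ multiplies the density by $\prod_{k=2}^nS_k^{-1}$. Since $b_2=a$ and $b_{k+1}=b_k+a+m$, the density of $w$ under $P_n$ is
\[
(n+1)^{\beta b_{n+1}}e^{-(n+1)^\beta S_n}\prod_{v=1}^n\frac{w_v^{a-1}}{\Gamma(a)}\prod_{k=2}^n\frac{S_k^m}{(bk-2m)^{(m)}} ,
\]
where $\Gamma(a)$ is the value of the Gamma function. Under $F_n$ the density is $\prod_v v^{\beta a}w_v^{a-1}e^{-v^\beta w_v}/\Gamma(a)$. We have
\[
(n+1)^\beta S_n-\sum_{v=1}^nv^\beta w_v=\sum_{k=1}^nd_kS_k,\qquad
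S_k^me^{-d_kS_k}=\Bigl(\frac m{ed_k}\Bigr)^me^{-m\varphi(Y_k)} .
\]
So the ratio of the densities is $Z_ne^{-d_1w_1}\exp(-m\sum_{k=2}^n\varphi(Y_k))$, where $Z_1=2^{\beta a}$ and
\[
\frac{Z_k}{Z_{k-1}}=\frac{(1+z)^{T+m}}{T^{(m)}}\Bigl(\frac m{ez}\Bigr)^m,\qquad T=bk-2m,\quad z=d_kk^{-\beta}.
\]
Write $zT/m=1+\eta$, so that $\eta=O(1/k)$. Up to errors $O(k^{-2})$, we have $(T+m)\log(1+z)=m+m\eta+m^2/(2T)$ and $\log(T^{(m)}/T^m)=m(m-1)/(2T)$. Therefore
\[
\log\frac{Z_k}{Z_{k-1}}=\frac m{2T}+O(k^{-2})=\frac\beta{2k}+O(k^{-2}),
\]
and $Z_n\le Cn^{\beta/2}$.
\end{proof}

Next we describe the partial sums under $P_n$. Put
\[
X_k=\log\frac{S_k}{bk^\chi},\qquad \sigma^2=a/b^2,\qquad O_k=\sqrt k\,X_k/\sigma .
\]

\begin{lemma}\label{lem:clt}
Under $P_n$, the variables $X_2$ are tight. Let $k_1\le\cdots\le k_d$ depend on $n$, with $k_1\to\infty$ and $k_d=o(n)$, and suppose that $k_i/k_j$ converges for all $i\le j$. Then $(O_{k_1},\ldots,O_{k_d})$ converges in law to a centred Gaussian vector with covariances $\lim\sqrt{k_i/k_j}$, $i\le j$.
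\end{lemma}

\begin{proof}
We have $\log S_k=\log S_n+\sum_{j=k+1}^n\log(1-\psi_j)$, with independent terms. The first has mean $\log(bn^\chi)+O(1/n)$ and variance $O(1/n)$. The cumulants of $\log(1-\psi_j)$ are differences of polygamma functions at $b_j$ and $a+b_j$. Hence its mean is $-\chi/j+O(j^{-2})$, its variance is $\sigma^2/j^2+O(j^{-3})$, and its fourth moment is $O(j^{-4})$. Thus $\EE X_k=O(1/k)$, and for $k\le k'$ the covariance of $X_k$ and $X_{k'}$ is $\sigma^2/k'+O(k'^{-2}+1/n)$. Tightness follows, and Lyapunov's theorem gives the Gaussian limit.
\end{proof}

Lemma~\ref{lem:clt} holds for every choice of index sequences, and the limiting ratios may be zero. So for fixed $\ep>0$ the convergence is uniform over indices in $[n^\ep,n^{1-\ep}]$, and groups of indices whose ratio diverges are asymptotically independent. By Chebyshev's inequality, logarithmic averages of bounded, almost everywhere continuous functions of such groups obey the weak law of large numbers.

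\begin{proof}[Proof of theorem~\ref{thm:fit}(i) and (ii)]
Part (i) follows from lemma~\ref{lem:dens}, because $\varphi\ge0$. For (ii), note that $Y_k=e^{X_k}(1+O(1/k))$. Hence $k\varphi(Y_k)-\sigma^2O_k^2/2\to0$ in $P_n$-probability, uniformly over $k\in[n^\ep,n^{1-\ep}]$. With $O$ standard normal, the law of large numbers gives
\[
\frac m{\log n}\sum_{n^\ep\le k\le n^{1-\ep}}\frac{\min\{k\varphi(Y_k),1/\ep\}}k
\ \longrightarrow\ (1-2\ep)\,m\,\EE\min\{\sigma^2O^2/2,1/\ep\}
\]
in probability. As $\ep\downarrow0$ the limit tends to $m\sigma^2/2=\beta\chi/2$. Since $\beta/2-\beta\chi/2=\beta^2/2$, lemma~\ref{lem:dens} shows that for $\kappa>\beta^2/2$ the joint likelihood ratio is at most $n^\kappa$ whp under $P_n$. Therefore $P_n(A_n)\le n^\kappa F_n(A_n)+o(1)$.
\end{proof}

\subsection{Necessary rates for remote contiguity}

We first show that the graph reveals its fitnesses. It can only reveal them up to a common factor, but independence forces that factor to be almost deterministic. Put
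\[
\dist(w,w')=\max_I\bigl|\sqrt{w(I)}-\sqrt{w'(I)}\bigr|,\qquad \zeta_n=n^{-\beta/2}\log^4n,
\]
where $I$ ranges over the intervals of integers in $[1,n/2]$.

\begin{lemma}\label{lem:read}
There are events $B_n\subset\mathscr X_n$ and estimators $\hat w=\hat w(G_n)$ such that
\[
P_n\bigl(B_n,\ \dist(\hat w,w)\le\zeta_n\bigr)\to1 .
\]
Moreover, the fitnesses of any independent-fitness law $F_n'$ can be multiplied by a common deterministic factor so that
\[
F_n'\bigl(B_n,\ \dist(\hat w,w)>\zeta_n\bigr)\le Ce^{-c\log^2n}.
\]
\end{lemma}

\begin{proof}
For $I\subset[1,n/2]$, let $E(I)$ count the edges sent to $I$ by vertices $u>n/2$. Given $w$, it is a sum of independent indicators with mean $\Lambda w(I)$, where $\Lambda=m\sum_{u>n/2}1/S_{u-1}$. For such a sum $E$ with mean $\mu$, Chernoff's bound gives probability at most $2e^{-x^2}$ to the event $|\sqrt E-\sqrt\mu|\ge x$. So in every fitness graph, except with probability $Ce^{-c\log^2n}$,
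\begin{equation}\label{eq:chern}
\bigl|\sqrt{E(I)}-\sqrt{\Lambda w(I)}\bigr|\le\log n\qquad\text{for all intervals }I\subset[1,n/2].
\end{equation}
Split $(n/4,n/2]$ into $M=\lceil\log^2n\rceil$ intervals $I_i$ of nearly equal length. Put $\mu_i=a\sum_{v\in I_i}v^{-\beta}$, which is of order $n^\chi/M$, and put
\[
U_i=w(I_i)/\mu_i,\qquad\Lambda_i=E(I_i)/\mu_i,\qquad \eta_n=n^{-1/2}\log^3n .
\]
Let $B_n$ be the event that $\Lambda_1\ge n^\beta/\log n$ and $|\Lambda_i/\Lambda_1-1|\le\eta_n$ for all $i$. On $B_n$ define $\hat w(I)=E(I)/\Lambda_1$.

Under $F_n$, Bernstein's inequality gives $\max_i|U_i-1|\le n^{-1/2}\log^2n$, except with probability $Ce^{-c\log^2n}$. By lemma~\ref{lem:dens} the same bound holds whp under $P_n$. Also $\Lambda\ge mn/(2S_n)\ge cn^\beta$ whp. Now (\ref{eq:chern}) gives $\Lambda_i/\Lambda=1+O(n^{-1/2}\log^2n)$ for all $i$. So whp under $P_n$, the event $B_n$ occurs and
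\begin{equation}\label{eq:scale}
\Lambda/\Lambda_1=1+O(\eta_n).
\end{equation}

Under $F_n'$ the $U_i$ are independent. Choose a median of each, and rescale the fitnesses so that $1$ is a median of these $M$ numbers. Then $\min_iU_i\le1\le\max_iU_i$, except with probability $2^{1-M/2}$. On $B_n$ we have $E(I_i)\ge cn/\log^3n$, so (\ref{eq:chern}) gives $\Lambda U_i=\Lambda_1(1+O(\eta_n))$ for all $i$. Again (\ref{eq:scale}) follows.

Finally, on $B_n$, the bounds (\ref{eq:chern}), (\ref{eq:scale}) and $E(I)\le mn$ imply
\[
\bigl|\sqrt{\hat w(I)}-\sqrt{w(I)}\bigr|\le C\Lambda_1^{-1/2}\bigl(\log n+\eta_n\sqrt n\bigr)\le\zeta_n
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:fit}(iii)]
Rescale the fitnesses of $F_n'$ as in lemma~\ref{lem:read}. Say that $w$ is \emph{near} a set $\mathscr A_n$ if $\dist(w,w')\le2\zeta_n$ for some $w'\in\mathscr A_n$. It suffices to find sets with
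\begin{equation}\label{eq:goal}
P_n(w\in\mathscr A_n)\to1,\qquad F_n'(w\text{ is near }\mathscr A_n)=o(n^{-\kappa}).
\end{equation}
Indeed, we can then let $A_n$ be the event that $B_n$ occurs and $\hat w$ is within distance $\zeta_n$ of a point of $\mathscr A_n$.

\emph{Block sums.} Fix small $\ep,h>0$ and put $k_j=\lfloor e^{hj}\rfloor$. Consider the $J\sim(1-2\ep)h^{-1}\log n$ indices $j$ with $n^\ep\le k_j<k_{j+1}\le n^{1-\ep}$, and define
\[
V_j(w)=\frac{S_{k_{j+1}}-S_{k_j}-b(k_{j+1}^\chi-k_j^\chi)}{\sigma b\,k_j^{\chi-1/2}} .
\]
Under $F_n'$ these variables are independent. Under $P_n$, lemma~\ref{lem:clt} shows that consecutive $V_j$ converge jointly to the stationary Gaussian sequence $V_j^*=qO^*_{j+1}-O^*_j$. Here $q=e^{(\chi-1/2)h}$, and $O^*$ has covariances $\varrho^{|i-j|}$ with $\varrho=e^{-h/2}$.

The variance of $V_j^*$ is $1-\varrho^2+(q-\varrho)^2$. The spectral density of $V^*$ is $(1-\varrho^2)|qe^{ix}-1|^2/|1-\varrho e^{ix}|^2$, and its geometric mean is $(1-\varrho^2)\max(1,q^2)$. By Szeg\H o's theorem \citep{GSz}, the $d$-th root of the determinant of the $d\times d$ covariance matrix converges to this geometric mean. So the relative entropy of $(V_1^*,\ldots,V_d^*)$ with respect to the product of its marginals is $d(I_h+o(1))$ as $d\to\infty$, where
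\begin{equation}\label{eq:Ih}
I_h=\frac12\log\frac{1+(q-\varrho)^2/(1-\varrho^2)}{\max(1,q^2)}=\frac h2\min(\beta,\chi)^2+O(h^2).
\end{equation}

\emph{Discretization.} Partition $\RR$ into finitely many intervals, and call the interval containing $V_j$ the \emph{letter} $y_j$. Let $H_d$ be the entropy of $d$ consecutive letters of $V^*$. Relative entropy is the limit of its discretizations, so we can fix $d$, and then the partition, such that
\[
H_1-H_d/d\ge I_h-\ep h .
\]
Let $\nu_j$ be the law of $y_j$ under $F_n'$, and put $f_j(y)=-\log(\nu_j(y)+\eta)$. These functions are uniformly bounded. By Gibbs' inequality, we can fix $\eta>0$ so small that each $f_j$ has mean at least $H_1-\ep h/2$ under the law of a letter of $V^*$.

Let $\mathscr T_n$ be the set of words $(y_j)$ of length $J$ with the following two properties. First, $\sum_jf_j(y_j)\ge J(H_1-\ep h)$. Second, when the word is cut into consecutive pieces of length $d$, their empirical law is within total variation distance $\eta'$ of the law of $d$ consecutive letters of $V^*$. For a small enough fixed $\eta'>0$, counting words by their empirical laws gives
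\[
|\mathscr T_n|\le\exp\bigl(J(H_d/d+\ep h)\bigr)
\]
for large $n$. By the law of large numbers, the word of $w$ lies in $\mathscr T_n$ whp under $P_n$.

Call $j$ \emph{unstable} if $|V_j|>\log n$, or if $V_j$ is within $1/\log n$ of an endpoint of the partition. Under $P_n$ this has probability $o(1)$, uniformly in $j$. So for some $\ep_n\to0$, whp at most $\ep_nJ$ indices are unstable. Let $\mathscr A_n$ be the set of $w$ that have this property and whose word lies in $\mathscr T_n$. Then $P_n(w\in\mathscr A_n)\to1$.

Suppose that $w'\in\mathscr A_n$ and $\dist(w,w')\le2\zeta_n$. If $j$ is stable for $w'$, the $j$-th block sum of $w'$ is $O(k_j^\chi)$. The two block sums then differ by $O(\zeta_nk_j^{\chi/2})$, so
\[
|V_j(w)-V_j(w')|=O(\zeta_nk_j^{\beta/2})=o(1/\log n).
\]
Thus the word of $w$ differs from a word of $\mathscr T_n$ in at most $\ep_nJ$ places. There are at most $|\mathscr T_n|e^{o(J)}$ such words. By independence, each has $F_n'$-probability at most $\exp(-\sum_jf_j(y_j))\le\exp(-J(H_1-\ep h)+o(J))$. Their total probability is therefore at most
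\begin{equation}\label{eq:words}
\exp\bigl(-J(I_h-3\ep h)+o(J)\bigr).
\end{equation}
If $\chi\ge1/2$, then $\min(\beta,\chi)=\beta$, and (\ref{eq:Ih}) gives (\ref{eq:goal}) for small enough $\ep$ and $h$.

\emph{The case $\chi<1/2$.} Put $K=\lfloor n^{1-\ep}\rfloor$ and $\Delta=K^{\chi-1/2}\log n$, and let
\[
\mathscr N_n=\bigl\{x:\ F_n'(|w_1-x|\le5\Delta)>\Delta n^\ep\bigr\}.
\]
By Fubini's theorem, $\mathscr N_n$ has Lebesgue measure at most $10n^{-\ep}$. Under $P_n$ we have $w_1=(1-\psi_2)S_2$, where $\log S_2$ is tight, and $\psi_2$ is independent of $S_2$ and has a fixed density. Hence $w_1\notin\mathscr N_n$ whp. By lemma~\ref{lem:clt}, also $|S_K-bK^\chi|\le\Delta$ whp. Add these two conditions to the definition of $\mathscr A_n$.

Note that $\zeta_nK^{\chi/2}=o(\Delta)$. So if $w$ is near $\mathscr A_n$, then $|S_K-bK^\chi|\le2\Delta$, and $w_1$ is within $\Delta$ of a point outside $\mathscr N_n$. Given $w_2,\ldots,w_n$, the first condition confines $w_1$ to an interval of length $4\Delta$. If the second condition holds anywhere in that interval, the interval has $F_n'$-probability at most $\Delta n^\ep$. The word does not involve $w_1$, so the bound (\ref{eq:words}) can be multiplied by $\Delta n^\ep$. As $\ep,h\downarrow0$, the resulting exponent of $1/n$ tends to
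\[
\chi^2/2+1/2-\chi=\beta^2/2 .
\]
This proves (\ref{eq:goal}).
\end{proof}

\section{Degree tails of perturbed preferential attachment graphs}
\label{sec:tail}

A \emph{perturbation} is any law $Q_n$ on $\mathscr X_n$. Equivalently, step $s$ uses attachment probabilities $\pi_s'(v)$ that may depend on $n$ and on the whole past. A \emph{profile} is a non-decreasing function $L_n:[1,\infty)\to[0,\infty)$ that is constant on $[n,\infty)$.

\begin{definition}\label{def:profile}
The sequence $(Q_n)$ is remotely contiguous with profiles $(L_n)$ if, for all events $A_{n,t}$ determined by $G_t$,
\[
\sum_{t=2}^ne^{L_n(t)}P_n(A_{n,t})=o(1)\quad\Rightarrow\quad Q_n\Bigl(\,\bigcup_{t=2}^nA_{n,t}\Bigr)=o(1).
\]
\end{definition}

For constant profiles this is exactly (\ref{eq:rc}) with $\rho_n=e^{-L_n}$. To verify it in general, put
\[
\ell_t=\log\frac{Q_n(G_t)}{P_n(G_t)},\qquad
R_t=\sum_s\log\Bigl(1+\sum_v\frac{(\pi_s'(v)-\pi_s(v))^2}{\pi_s(v)}\Bigr),
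\]
where $s$ runs over the steps that build $G_t$. We call the $s$-th term the \emph{cost} of step $s$. The total cost $R_t$ is the counterpart of the sums in \citet{Janson} and \citet{KR}. The next lemma is proved in appendix~\ref{app:rc}.

\begin{lemma}\label{lem:lr}
Definition~\ref{def:profile} holds if and only if $\max_{t\le n}(\ell_t-L_n(t))$ is bounded above in $Q_n$-probability. Moreover, $Q_n(\max_t(\ell_t-R_t)>x)\le e^{-x}$. In particular, the definition holds if whp under $Q_n$ we have $R_t\le L_n(t)$ for all $t$.
\end{lemma}

\begin{theorem}\label{thm:tail}
Let $k_n>m$ be integers with $r_n:=nk_n^{-1/\beta}\to\infty$, let $(L_n)$ be profiles, and put
\[
\theta_n=r_n^{-\chi/2}\int_{r_n}^\infty\sqrt{L_n(t)}\;t^{-1-\beta/2}\,dt .
\]
\begin{itemize}
\item[(i)] If $\theta_n\to0$, then every $(Q_n)$ that is remotely contiguous with profiles $(L_n)$ satisfies
\begin{equation}\label{eq:law}
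\max_{m\le k\le k_n}\Bigl|\frac{N_k(n)}{np_k}-1\Bigr|\to0\quad\text{in $Q_n$-probability.}
\end{equation}
\item[(ii)] If $\theta_n\not\to0$ and $L_n(n)=O(L_n(n/2))$, then there is such a sequence $(Q_n)$ for which $N_{k_n}(n)/(np_{k_n})$ does not tend to one in probability.
\end{itemize}
\end{theorem}

\subsection{Perturbations that preserve the power law}

The proof follows the square roots of the rescaled degrees,
\[
x_v(t)=\sqrt{D_v(t)/t^\beta},
\qquad\text{in the norms}\qquad
\|x\|_{(r)}=\max_{|A|\le r}\Bigl(\sum_{v\in A}x_v^2\Bigr)^{1/2}.
\]
In these coordinates, one tail bound covers the displacement of any $r$ vertices, whatever their degrees.

\begin{lemma}\label{lem:move}
For all integers $2\le t\le t'\le2t$ and $1\le r\le t$, and all $\lambda\ge0$,
\[
P_{t'}\Bigl(t^\beta\,\|x(t')-x(t)\|_{(r)}^2>C\bigl(r\log(et/r)+\lambda\bigr)\Bigr)\le e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
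Condition on $G_t$ and fix $A\subset[1,t']$ with $|A|=r$. Let $A_0$ consist of its elements $v\le t$, and $A_1$ of the others. Give each $v\in A_1$ the weight $W_v=a$ until it can receive edges. For real numbers $g_v$, non-negative on $A_1$, step $s$ multiplies $\exp(\sum_{v\in A}g_vW_v)$ by a factor whose conditional mean is at most
\[
1+\sum_{v\in A}(e^{g_v}-1)W_v/T_s\le\exp\Bigl(\sum_{v\in A}(e^{g_v}-1)W_v/T_s\Bigr).
\]
So taking expectations backwards in time replaces each $g$ by $g+(e^g-1)/T_s$ at step $s$. We have $\sum_s1/T_s\le m/a$. Hence if $|g|\le c_0:=e^{-2m/a}$, all iterates are at most $|g|/c_0\le1$ in absolute value. The last iterate is at most $g\prod_s(1+1/T_s)+C_0g^2$ for a constant $C_0$. By (\ref{eq:clock}) the product is $\gamma+O(1/t)$, where $\gamma=(t'/t)^\beta$.

For $v\in A_0$ put $\Delta_v=W_v(t')-\gamma W_v(t)$. Since $\sum_{v\le t}W_v(t)\le bt$, we obtain for all $|g_v|\le c_0$,
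\begin{equation}\label{eq:mgf}
\EE\exp\Bigl(\sum_{v\in A_0}\bigl(g_v\Delta_v-C_0g_v^2W_v(t)\bigr)+c_0\sum_{v\in A_1}W_v(t')\Bigr)\le C^r .
\end{equation}
We now use the method of mixtures \citep[see][]{dlP}. Integrate each $g_v$ over $[-c_0,c_0]$ against $\sqrt We^{-g^2W}dg$, where $W=W_v(t)\ge a$. This measure has mass at most $\sqrt\pi$. With $B=C_0+1$,
\[
\sqrt W\int_{-c_0}^{c_0}e^{g\Delta-Bg^2W}dg\ \ge\ c\exp\bigl(c\min\{\Delta^2/W,|\Delta|\}\bigr).
\]
To see this for $\Delta\ge0$, put $g_0=\min\{\Delta/(4BW),c_0/2\}$. On the interval of length $\frac12c_0\sqrt{a/W}$ that starts at $g_0$, the exponent is at least $g_0\Delta/2-C$. The case $\Delta<0$ is symmetric.

Next, $(\sqrt{W_v(t')}-\sqrt{\gamma W_v(t)})^2\le\min\{\Delta_v^2/W_v(t),|\Delta_v|\}$, and $|\sqrt{W_v}-\sqrt{D_v}|\le\sqrt{|\delta|}$. So (\ref{eq:mgf}) yields
\[
\EE\exp\Bigl(c\,t^\beta\sum_{v\in A}\bigl(x_v(t')-x_v(t)\bigr)^2\Bigr)\le C^r .
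\]
Apply Markov's inequality and sum over the at most $(2et/r)^r$ choices of $A$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:tail}(i)]
Fix $0<\ep<1/2$, and then a large constant $h$. Because $L_n$ is non-decreasing, $L_n(t)\le\theta_n^2t$ for all $t\ge r_n$. By lemma~\ref{lem:bulk} and definition~\ref{def:profile}, whp under $Q_n$,
\begin{equation}\label{eq:bulkQ}
|N_k(t)/(tp_k)-1|\le\ep\qquad\text{for all $m\le k\le4h$ and $r_n\le t\le n$.}
\end{equation}

For each integer $r\ge r_n$ with $t=\lceil h^{1/\beta}r\rceil\le n$, put $t_j=\min(2^jt,n)$. Apply lemma~\ref{lem:move} to each pair $t_j<t_{j+1}$, with $\lambda=L_n(t_{j+1})+r+j$. The exceptional event is determined by $G_{t_{j+1}}$, and $\sum_{r\ge r_n}\sum_{j\ge0}e^{-r-j}\to0$. So whp under $Q_n$, none of these events occurs. In that case, for all such $r$,
\begin{equation}\label{eq:total}
\begin{split}
\|x(n)-x(t)\|_{(r)}
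&\le C\sum_{j\ge0}(2^jt)^{-\beta/2}\Bigl(\sqrt{r\log(e2^jt/r)}+\sqrt{L_n(2^{j+1}t)}\Bigr)\\
&\le Cr^{\chi/2}\Bigl(\sqrt{h^{-1}\log h}+\theta_n\Bigr)<\ep^{3/2}r^{\chi/2}.
\end{split}
\end{equation}
The second inequality compares the $j$-th term containing $L_n$ with the integral over $[2^{j+1}t,2^{j+2}t]$. The third holds for large $h$ and $n$.

Assume (\ref{eq:bulkQ}) and (\ref{eq:total}). It remains to treat $4h<k\le k_n$. Take $r=\lceil nk^{-1/\beta}\rceil$, for which $t\le n$ when $n$ is large, and put $y=\sqrt{k/n^\beta}\ge r^{-\beta/2}$. By (\ref{eq:total}), fewer than $\ep r$ vertices have $|x_v(n)-x_v(t)|\ge\ep y$. Since $N_k(n)$ counts the vertices with $x_v(n)\ge y$,
\[
N_{k_+}(t)-\ep r\le N_k(n)\le N_{k_-}(t)+\ep r,\qquad k_\pm=\bigl\lceil(1\pm\ep)^2y^2t^\beta\bigr\rceil .
\]
Now $y^2t^\beta\to h$ uniformly in $k$, so (\ref{eq:bulkQ}) applies to $k_\pm$. If $h$ is large, (\ref{eq:pk}) shows that $tp_{k_+}$, $tp_{k_-}$ and $np_k$ are all $(1+O(\ep))c_*r$. Hence $N_k(n)/(np_k)=1+O(\ep)$ uniformly in $k$, with a constant that depends only on $m$ and $\delta$.
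\end{proof}

\subsection{Perturbations that break the power law}

\begin{proof}[Proof of theorem~\ref{thm:tail}(ii)]
Pass to a subsequence on which $\theta_n\ge\eta>0$, and on which $k_n$ is constant or tends to infinity. For other $n$ take $Q_n=P_n$. In this proof, constants may also depend on the constant in $L_n(n)=O(L_n(n/2))$.

Suppose first that $k_n=k$. Then $L_n(n/2)\ge\eta'n$ for some $\eta'>0$. Run the unperturbed process up to $t=\lceil(1-\ep)n\rceil$, where $\ep<1/2$. If $N_k(t)\ge np_k/4$, which holds whp, condition each later step to choose a vertex of degree at least $k$. The cost of such a step is bounded by a constant depending on $k$. So lemma~\ref{lem:lr} applies if $\ep$ is small. Since $k>m$, whp $N_k(n)=N_k(t)=(1-\ep+o(1))np_k$.

Now let $k_n\to\infty$ and write $r=r_n$. Fix a large $M$ and let $U=\{1,\ldots,\lfloor Mr\rfloor\}$. Put $t_j=2^{j-J}n$ for $0\le j\le J$, with $J$ chosen so that $4Mr<t_0\le8Mr$. In the steps of the vertices in $(t_j,t_{j+1}]$, multiply the attachment probabilities of $U$ by $1+\ep_j$, and scale down the others proportionally. The numbers $\ep_j\ge0$ are chosen below, with sum $\omega\le\chi/2$. Since $1-\pi_s(U)\ge\chi/2$, this defines a law $Q_n$, and step $s$ costs at most
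\[
\ep_j^2\,\pi_s(U)/(1-\pi_s(U))\le C\ep_j^2\,\pi_s(U).
\]

\emph{The cost.} Let $\Pi_s$ be the product of the factors $1+(1+\ep_j)/T_{s'}$ over the perturbed steps $s'\le s$. Under $Q_n$, the process $\Pi_s^{-1}\sum_{v\in U}W_v$ is a martingale with initial value at most $bt_0$. Its increment at step $s$ has variance at most $bt_0(\Pi_{s-1}^{-1}-\Pi_s^{-1})$, and these bounds sum to at most $bt_0$. By Doob's inequality it stays below $2bt_0$ whp. By (\ref{eq:clock}), we then have $\pi_s(U)\le C(t_0/t_j)^\chi$ throughout $(t_j,t_{j+1}]$. The steps in this interval therefore cost at most $C_1\ep_j^2t_0^\chi t_j^\beta$ in total, with $C_1$ independent of $M$.

Put $h_0=L_n(t_0)$ and $h_j=L_n(t_j)-L_n(t_{j-1})$. By lemma~\ref{lem:lr}, the sequence $(Q_n)$ is remotely contiguous with profiles $(L_n)$ provided that
\[
\ep_j\le\bar\ep_j:=\bigl(h_j/(C_1t_0^\chi t_j^\beta)\bigr)^{1/2}\qquad(0\le j<J).
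\]
Using $L_n(n)=O(L_n(t_{J-1}))$, and then $\sqrt{L_n(t_j)}\le\sum_{i\le j}\sqrt{h_i}$, we find
\[
\eta r^{\chi/2}\le CM^{\beta/2}\sum_{j<J}\sqrt{L_n(t_j)}\,t_j^{-\beta/2}\le CM^{\beta/2}\sum_{j<J}\sqrt{h_j}\,t_j^{-\beta/2}.
\]
Hence $\sum_j\bar\ep_j\ge c\eta M^{-1/2}$. For large $M$ we can therefore choose $\ep_j\le\bar\ep_j$ with sum exactly $\omega=c\eta M^{-1/2}$.

\emph{The effect.} For $v\in U$, a perturbed step multiplies $\EE W_v^{(p)}$ by $1+p(1+\ep_j)/T_s$, and an earlier step multiplies it by $1+p/T_s$. If $v/r\to z\in(0,M)$, then (\ref{eq:clock}) gives
\[
\EE_{Q_n}W_v(n)^{(p)}\sim a^{(p)}(2^\omega n/v)^{\beta p}\sim a^{(p)}k_n^p\,(2^\omega/z)^{\beta p}.
\]
By the method of moments, $D_v(n)/k_n$ converges in law to $(2^\omega/z)^\beta\Gamma$. Let $N'$ count the vertices of $U$ with $D_v(n)\ge k_n$. Bounded convergence gives
\[
\frac{\EE_{Q_n}N'}r\to\EE\min\{M,2^\omega\Gamma^{1/\beta}\}\ge2^\omega\bigl(c_*-O(1/M)\bigr).
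\]
Since $\omega=c\eta M^{-1/2}$, this limit exceeds $c_*$ for large $M$. But $N'\le\min\{N_{k_n}(n),Mr\}$ and $np_{k_n}\sim c_*r$. If $N_{k_n}(n)/(np_{k_n})$ tended to one in probability, the limit would be at most $c_*$.
\end{proof}

\begin{example}{\it (Remote contiguity at a single rate)}\label{ex:const}\\
For constant profiles, $\theta_n=(2/\beta)\sqrt{L_n/r_n}$. So $Q_n\contig e^{L_n}P_n$ guarantees (\ref{eq:law}) if and only if $L_n=o(nk_n^{1-\tau})$.
\end{example}

\begin{example}{\it (Perturbations that fade with time)}\\
Let $0<\alpha<1$. Suppose that in the steps of vertex $u$,
\[
\pi_s'(v)=\pi_s(v)(1+\ep_{s,v}),\qquad\sum_v\pi_s(v)\,\ep_{s,v}^2\le Cu^{\alpha-1}.
\]
The $\ep_{s,v}$ may depend on the past and need not be uniformly small. By lemma~\ref{lem:lr}, $(Q_n)$ is remotely contiguous with profiles $L_n(t)=C(t\wedge n)^\alpha$. These profiles guarantee (\ref{eq:law}) if and only if $k_n=o(k_n^*)$, where
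\[
k_n^*=\begin{cases}
n^\beta,&\alpha<\beta,\\
n^\beta(\log n)^{-2/(\tau-2)},&\alpha=\beta,\\
n^{(1-\alpha)/(\tau-2)},&\alpha>\beta .
\end{cases}
\]
By example~\ref{ex:const}, the final rate $\exp(-Cn^\alpha)$ alone covers only $k_n=o(n^{(1-\alpha)/(\tau-1)})$.
\end{example}

\subsection{The maximal degree}

Let $L:[1,\infty)\to[0,\infty)$ be non-decreasing. Denote by $\mathscr Q(L)$ the set of laws $Q$ of an infinite growing sequence $(G_t)_{t\ge2}$ such that
\[
\sup_t\,(\ell_t-L(t))<\infty\qquad Q\text{-almost surely}.
\]
By lemma~\ref{lem:lr}, this means that the laws of the $G_n$ are remotely contiguous with profiles $L(t\wedge n)$.

\begin{theorem}\label{thm:max}
Suppose that
\begin{equation}\label{eq:test}
\int_1^\infty\sqrt{L(t)}\;t^{-1-\beta/2}\,dt<\infty .
\end{equation}
Then every $Q\in\mathscr Q(L)$ satisfies (\ref{eq:law}) for all $k_n=o(n^\beta)$. Moreover, $Q$-almost surely, $D_v(n)/n^\beta$ converges uniformly in $v$, and $\max_vD_v(n)/n^\beta$ has a positive finite limit. If (\ref{eq:test}) fails, there is a $Q\in\mathscr Q(L)$ under which $D_1(n)/n^\beta\to\infty$ almost surely.
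\end{theorem}

\begin{proof}
Assume (\ref{eq:test}). The first assertion follows from theorem~\ref{thm:tail}(i). For $2^j<t\le2^{j+1}$, apply lemma~\ref{lem:move} to the pair $(2^j,t)$ with $r=1$ and $\lambda=L(t)+2\log t$, and call the exceptional event $A_t$. For every $x$,
\[
Q\Bigl(A_t,\ \sup_u(\ell_u-L(u))\le x\Bigr)\le e^xt^{-2}.
\]
By the Borel-Cantelli lemma, almost surely only finitely many $A_t$ occur. So for large $j$,
\[
\max_{2^j<t\le2^{j+1}}\ \max_v|x_v(t)-x_v(2^j)|\le C2^{-j\beta/2}\sqrt{j+L(2^{j+1})}.
\]
These bounds are summable by (\ref{eq:test}). Hence $x(t)$ converges uniformly to a bounded limit, and so do the $D_v(t)/t^\beta$. If the limit of the maximum were zero with positive probability, there would be a sequence $k_n=o(n^\beta)$ with $Q(N_{k_n}(n)=0)\not\to0$. This contradicts (\ref{eq:law}).

Now let (\ref{eq:test}) fail. Put $h_j=\min\{L(2^j)-L(2^{j-1}),2^{j\beta}\}$ for $j\ge1$. By subadditivity of the square root, $\sum_j\sqrt{h_j2^{-j\beta}}=\infty$. In the steps of the vertices in $(2^j,2^{j+1}]$, multiply $\pi_s(1)$ by $1+\ep_s$, where
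\[
\ep_s=c\sqrt{h_j2^{-j}/\pi_s(1)},
\]
and scale down the other probabilities proportionally. We have $1-\pi_s(1)\ge\chi/3$. So for small $c$ this defines a law $Q$, and these steps cost at most $h_j$ in total. Thus $R_t\le L(t)$ for all $t$, and $Q\in\mathscr Q(L)$.

Put $z_s=(1+\ep_s)/T_s$, so that step $s$ increases $W_1$ by one with probability $z_sW_1$. Almost surely $W_1$ eventually exceeds one, because $\sum_s1/T_s=\infty$. From then on,
\[
W_1\prod_s(1+z_s)^{-1}\qquad\text{and}\qquad(W_1-1)^{-1}\prod_s(1-z_s)^{-1}
\]
are non-negative martingales, and hence almost surely bounded. Let $g(t)$ be the sum of $\ep_s/T_s$ over the steps that build $G_t$. By (\ref{eq:clock}), $W_1(t)t^{-\beta}e^{-g(t)}$ is almost surely bounded away from zero and infinity.

Suppose that $g$ stays bounded. Then $\pi_s(1)=O(2^{-j\chi})$ on the $j$-th interval, so $g$ increases there by at least a constant times $\sqrt{h_j2^{-j\beta}}$. These increments have infinite sum, which is a contradiction. Therefore $g(t)\to\infty$ and $D_1(t)/t^\beta\to\infty$ almost surely.
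\end{proof}

\section{Conclusions and discussion}
\label{sec:disc}

For affine preferential attachment without self-loops, theorems~\ref{thm:tail} and~\ref{thm:max} identify the amount of perturbation that the degree tail withstands. Their conditions are necessary for the class of all perturbations with a given profile. A particular perturbation outside that class may still preserve the tail.

\citet{KR} observe that remote contiguity falls short of the critical window of the Erd\H os-R\'enyi graph, because it distinguishes events only by their probabilities. Definition~\ref{def:profile} also distinguishes them by the time at which they are decided. For the maximal degree, this raises the permitted log-likelihood ratio to $n^\alpha$ for any $\alpha<\beta$.

Several questions remain. Theorem~\ref{thm:fit} does not decide the case $\kappa=\beta^2/2$. Its parts (i) and (ii) apply in particular to isomorphism-invariant events, but part (iii) uses the vertex labels, and the optimal exponent for unlabelled graphs may be smaller. Finally, our proofs use the fact that the normalizers $T_s$ are deterministic, so they do not cover non-affine reference models.

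\appendix

\section{Remote contiguity with a profile}
\label{app:rc}

The argument adapts the likelihood-ratio criteria for contiguity \citep{GrS} and for remote contiguity \citep{Kleijn}.

\begin{proof}[Proof of lemma~\ref{lem:lr}]
For events $A_{n,t}$ determined by $G_t$ and every $x$,
\[
Q_n\Bigl(\bigcup_tA_{n,t}\Bigr)\le Q_n\Bigl(\max_t(\ell_t-L_n(t))>x\Bigr)+e^x\sum_te^{L_n(t)}P_n(A_{n,t}).
\]
This proves sufficiency. Conversely, let $x_n\to\infty$, and let $A_{n,t}$ be the event that $t$ is the first time with $\ell_t-L_n(t)>x_n$. These events are disjoint, so
\[
\sum_te^{L_n(t)}P_n(A_{n,t})\le e^{-x_n}\sum_tQ_n(A_{n,t})\le e^{-x_n}.
\]
Definition~\ref{def:profile} gives $Q_n(\max_t(\ell_t-L_n(t))>x_n)\to0$. As $(x_n)$ was arbitrary, this proves necessity.

The cost of step $s$ equals $\log\sum_v\pi_s'(v)^2/\pi_s(v)$. Hence $\exp(\ell_t-R_t)$ is a $Q_n$-martingale with mean one, and the remaining assertions follow from Doob's inequality.
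\end{proof}

\section{Vertices of bounded degree}
\label{app:bulk}

\begin{proof}[Proof of lemma~\ref{lem:bulk}]
Put $e_k(t)=N_k(t)-tp_k$. We show by induction on $k$ that $e_k(t)$ has sub-Gaussian norm $O(\sqrt t)$, with constants that depend on $k$. This implies the lemma. We have $e_m=0$. For $k>m$ put $\gamma=\beta(k-1+\delta)$. Then $p_k=\gamma(p_{k-1}-p_k)$, and
\[
\EE\bigl(N_k(t+1)-N_k(t)\mid G_t\bigr)=\gamma\,\frac{N_{k-1}(t)-N_k(t)}t+O(1/t).
\]
Therefore
\[
e_k(t+1)=(1-\gamma/t)\,e_k(t)+\gamma e_{k-1}(t)/t+\xi_t+O(1/t),
\]
where the $\xi_t$ are martingale differences bounded by $m$. Iterating from a fixed $t_0>\gamma+2$ gives
\[
e_k(t)=\sum_{u=t_0}^{t-1}c_{u,t}\bigl(\gamma e_{k-1}(u)/u+\xi_u\bigr)+O(\log t),
\]
with deterministic $c_{u,t}\in[0,1]$. The terms containing $e_{k-1}$ have total sub-Gaussian norm $O(\sum_{u<t}u^{-1/2})=O(\sqrt t)$. The martingale terms have norm $O(\sqrt t)$ by the Azuma-Hoeffding inequality.
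\end{proof}

\end{document}
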